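# Exact Learning Curves of Implicitly Constrained Least Squares Classification with Many Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curve of the implicitly constrained least squares (ICLS) classifier when the numbers of labeled objects $L$, unlabeled objects $U$ and features $d$ grow proportionally, with $\lim L/d>1$. We assume that all but a fixed number of feature directions are independent Gaussian noise. The test loss and classification error then converge in probability to limits given by finitely many equations. For two Gaussian classes with a common covariance, and for two other families of problems, we prove that the limiting squared loss is never above that of the supervised classifier, whatever these ratios are. We also show that this guarantee can fail outside these families, that it need not carry over to the error rate, and that more unlabeled data can increase the loss. Finally, for Gaussian features labeled by a hyperplane through their mean, we prove that linear invariance forces chance-level performance at $L+U\approx d$ and, when $L\ll d$, prevents any recovery as $U$ grows.

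## 1. Introduction

We consider binary classification with $L$ labeled and $U$ unlabeled objects. Unlabeled objects can make a classifier worse [5], so one would like to know when it is safe to use them.

Krijthe and Loog [1] designed ICLS for this purpose. It considers the least squares classifiers produced by all soft labelings of the unlabeled objects, and selects the one that best fits the labeled objects. They proved that this never increases the squared loss when there is one feature, no intercept, and a known feature distribution.

Their largest empirical gains occur far from that setting: with hundreds of features, an intercept, $L$ just above the dimension and $U$ a few times larger. Their experiments raise three questions. Is ICLS robust in this regime? Does it keep improving as unlabeled data are added? And why, with very few labels, does its error peak when $L+U$ reaches the dimension and then fail to recover? Its learning curve was later singled out as an open problem, the obstacle being the lack of a closed form solution [4].

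The goal of this work is to find that curve and answer these questions. The first three results below concern the limit $L/d\to\alpha>1$, $U/d\to\gamma>0$, with a fixed number of informative directions and $d$ directions of Gaussian noise. The main contributions are

- The exact limit of the squared loss and classification error of ICLS (Theorem 1).
- A proof that the limiting squared loss is at most the supervised one, for every such $\alpha$ and $\gamma$, in three families of problems. One is the model of two Gaussian classes with a common covariance, arbitrary priors and an intercept (Theorem 2).
- An explicit threshold at which the gain vanishes for Gaussian features and balanced classes, and examples in which ICLS increases the loss or the error (Theorems 4 and 5).
- A lower bound that explains peaking for every linearly invariant learner, for Gaussian features labeled by a hyperplane through their mean (Theorem 3).

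Section 2 discusses related work. Section 3 sketches the approach and Section 4 gives the model and the equations. Section 5 proves the limit and the robustness result. Section 6 studies the shape of the curves. We end with a discussion and a conclusion.

## 2. Related Work

### Safe Semi-supervised Learning

The projected estimator [2] changes the metric used by ICLS and never increases the loss on the $L+U$ training objects. For decreasing margin-based losses, no improvement can be guaranteed in this sense [3]. These results are transductive, and the guarantee does not apply to ICLS. Other semi-supervised least squares estimators improve the asymptotic variance when there are many more labels than parameters [6]. Here we measure the loss on new objects, with both samples comparable in size to the dimension.

### Learning Curves and Peaking

Supervised peaking is analyzed in [7]. The semi-supervised version is studied in [4] for a classifier with a closed form. High-dimensional limits are also known for graph-based methods [8], the Bayes classifier of a Gaussian mixture [9], and mixtures of supervised and semi-supervised regression estimators [10]. None of these covers ICLS. Our use of invariance to prove a lower bound is in the spirit of Ng's argument for rotation invariant learners [11].

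### Message Passing

We follow [12, 13] in using approximate message passing to construct a near-solution of a convex problem, and we rely on the state evolution theorem for matrix-valued iterates [14, 15]. ICLS differs from the estimators in [12, 13] because its constraint set is itself defined by a least squares fit to the same data. We therefore need a new iteration, together with existence and convergence arguments for it.

## 3. Implicit Constraints in High Dimensions

ICLS projects the supervised solution onto a convex set that contains the oracle solution, the fit obtained from all true labels. This does not imply a lower test loss. The projection uses the empirical metric of the labeled objects, which is far from the population metric when $L$ is comparable to $d$. The oracle solution is also noisy.

We describe the solution by two scores per object. One is the output the classifier would give if the object were new. The other, after clipping, is the label imputed to it. Both are linear functions of the informative features plus Gaussian noise.

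The central quantity is a number $f\le1$, which can be thought of as the number of fractional imputed labels per dimension. When $f=1$, these labels have enough freedom to reproduce the supervised classifier. When $f<1$, the constraint is active. The equations then give an identity for the gain over supervised learning, and robustness reduces to one inequality about clipping.

## 4. Method

### 4.1 The Classifiers

We encode the classes as $\pm1$. With an intercept, this is equivalent to the $0/1$ encoding of [1]. Let $\mathbf X$ and $\mathbf y$ be the labeled design matrix and labels. Let $\mathbf X_e$ be the design matrix of all objects, and $\Pi$ the orthogonal projection onto its column space. Define

$$
\beta(\mathbf u)=(\mathbf X_e^T\mathbf X_e)^{-1}\mathbf X_e^T\begin{bmatrix}\mathbf y\\ \mathbf u\end{bmatrix},\qquad \mathcal C_\beta=\{\beta(\mathbf u):\mathbf u\in[-1,1]^U\}.
$$

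The supervised solution $\hat\beta_{sup}$ minimizes $|\mathbf X\beta-\mathbf y|^2$. The ICLS solution $\hat\beta_{semi}$ minimizes it over $\mathcal C_\beta$.

### 4.2 The Model

Except in Section 6.1, we assume the following.

- Objects are i.i.d., and the feature vector is an invertible linear transformation of $(\xi,z)\in\mathbb R^r\times\mathbb R^d$. Here $z\sim\mathcal N(0,I_d)$ is independent of $(\xi,y)$.
- The law of $(\xi,y)$ is fixed, has finite moments of all orders, and satisfies $\mathbb E\xi\xi^T=I_r$ and $\mathbb P(v^T\xi=0)=0$ for all $v\ne0$. An intercept is included by taking $\xi_1=1$.
- With $\theta=\mathbb E[y\xi]$, we have $\nu:=1-|\theta|^2>0$.
- As $d\to\infty$, $L/d\to\alpha\in(1,\infty)$ and $U/d\to\gamma\in(0,\infty)$.

Neither classifier's predictions depend on the linear transformation, so we take it to be the identity. The best linear predictor is $\ell=\theta^T\xi$. Its residual $\varepsilon=y-\ell$ is orthogonal to $\xi$ and has second moment $\nu$. The risk of $\beta=(\beta_\xi,\beta_z)$ is

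$$R(\beta)=\nu+|\beta_\xi-\theta|^2+|\beta_z|^2 .$$

For the supervised solution it is classical that $\beta_\xi\to\theta$ and $|\beta_z|^2\to\nu/(\alpha-1)$ in probability. Its limiting risk is therefore

$$R_{sup}=\frac{\alpha\nu}{\alpha-1}.$$

### 4.3 The Learning Curve Equations

Put $n=\alpha+\gamma-1$. A *state* is a vector $m\in\mathbb R^r$ together with a positive semi-definite $2\times2$ matrix $Q$ with $Q_{22}>0$. Given a state, take $G=(G_1,G_2)\sim\mathcal N(0,Q)$ independent of $(\xi,y)$ and set

$$\zeta=\ell+(n-1)m^T\xi+G_2 .$$

Let $b$ be the largest number in $(0,1]$ with $\gamma\,\mathbb P(|\zeta|<b)\le1$. Let $u$ be $\zeta$ clipped to $[-b,b]$, and let $\delta=\zeta-u$. Define

$$f=\gamma\,\mathbb P(|\zeta|<b),\qquad s=\gamma-f,\qquad c=1-f .$$

Then $s>0$ and $c\ge0$, and $b=1$ whenever $c>0$. We also use the positive numbers

$$a=\alpha-f,\qquad j=a+s,\qquad J=\alpha+s,\qquad k=J-1 .$$

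They satisfy

$$J=j+f=n+c=a+\gamma=c(n+1)+fn,\qquad k=j-c=n-f,\qquad jn=kJ+cf. \tag{1}$$

Next, define

$$\omega=\ell-\frac{c(n+1)}{J}m^T\xi+G_1,\qquad w=\omega-y,\qquad \eta=\frac{\zeta-\omega}{j},\qquad \hat y=\omega+\frac{fc}{n}\eta,$$

$$F=\begin{cases}(aw/\alpha,\ \ c\eta+nw/\alpha)&\text{for a labeled object},\\ (\omega-u,\ \ c\eta)&\text{for an unlabeled object}.\end{cases}$$

Write $\bar{\mathbb E}$ for $\alpha$ times the labeled expectation plus $\gamma$ times the unlabeled expectation. The mean Jacobian $M=\bar{\mathbb E}\,\nabla_GF$ is given by

$$MG=\big(JG_1-fG_2,\ \ nG_1+c(n+1)(G_2-G_1)/j\big).$$

We call the state *stationary* if

$$c(n+1)\,m=\gamma\,\mathbb E[(y-u)\xi],\qquad MQM^T=\bar{\mathbb E}[FF^T]. \tag{2}$$

These are $r+3$ scalar equations. The first is equivalent to $\bar{\mathbb E}[F\xi^T]=0$.

The matrix $M$ is invertible, and we put $\Delta=M^{-1}F$. For a linear combination $V$ of $\omega$ and $\zeta$, let $\Delta_V$ be the same combination of the two entries of $\Delta$. By (1),

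$$\Delta_\eta=\frac{F_2-nF_1/j}{J},\qquad \Delta_\zeta=F_2-\frac{n-1}{j}F_1,\qquad \Delta_{\hat y}=\frac cjF_1+\frac fnF_2. \tag{3}$$

## 5. Theoretical Results

### 5.1 The Learning Curve

**Theorem 1.** *In the model of Section 4.2, a stationary state exists. For any stationary state, in probability,*

$$(\hat\beta_{semi})_\xi\to\theta-cm,\qquad R(\hat\beta_{semi})\to R_{semi}:=\mathbb E(\hat y-y)^2,$$

*and the classification error of ICLS converges to $\mathbb P(y\hat y<0)$. If $c=0$, then $|\hat\beta_{semi}-\hat\beta_{sup}|\to0$.*

In particular, all stationary states give the same limits. We first simplify the equations. Write

$$W=\mathbb Ew^2,\qquad P=\mathbb E[w\eta],\qquad S=\mathbb E\eta^2,\qquad \Omega=\gamma\,\mathbb E[\delta(\ell-u)].$$

**Lemma 1.** *The first equation of (2) is equivalent to*

$$\gamma\,\mathbb E[\delta\xi]=(a+sn)m. \tag{4}$$

*Given this, the second is equivalent to the three equations*

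$$\frac{\alpha-1}{\alpha}W-\nu+2cP+\frac{c^2(n+1)}nS=0, \tag{5}$$

$$W-\nu-\frac{aW}{\alpha j}+(c-f)P-fcS=\frac cJ|m|^2, \tag{6}$$

$$j^2P=s\nu-\Omega-\frac{sf}{\alpha}W+\frac{cj(n+1)}J|m|^2. \tag{7}$$

*Together they imply*

$$\frac{akJ}{\alpha}W=jJ\nu+c(\Omega-s\nu). \tag{8}$$

*Proof.* Equation (4) follows from $\delta=\zeta-u$ and

$$\gamma(n-1)+c(n+1)=j+s(n-1)=a+sn .$$

Put $\omega'=\omega-\ell$, so that $\mathbb E\omega'^2=W-\nu$ and $\mathbb E[\omega'\eta]=P$. The coefficients of $\xi$ in $\eta$, $\omega'-f\eta$ and $n\omega'+c(n+1)\eta$ are $nm/J$, $-m$ and $0$. Gaussian integration by parts gives $\gamma\mathbb E[\delta G]=s\mathbb E[G_2G]$. Combining this with (4),

$$\gamma\mathbb E[\delta\eta]=s(P+jS)+jn|m|^2/J,$$

$$\gamma\mathbb E\delta^2=\Omega+s(W-\nu+2jP+j^2S)+j(n-1)|m|^2 .$$

For an unlabeled object, $F_1=\delta-j\eta$. The $(2,2)$, $(1,2)$ and $(1,1)$ entries of the matrix equation therefore read

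$$n^2(W-\nu)+2cn(n+1)P+c^2(n+1)^2S=n^2W/\alpha+2cnP+c^2(n+1)S,$$

$$j\big[n(W-\nu)+(c(n+1)-fn)P-fc(n+1)S\big]=anW/\alpha+acP+c\gamma\mathbb E[\delta\eta]-c\gamma jS,$$

$$j^2\big[W-\nu-2fP+f^2S-|m|^2\big]=a^2W/\alpha+\gamma\mathbb E\delta^2-2j\gamma\mathbb E[\delta\eta]+\gamma j^2S .$$

Dividing the first by $n^2$ gives (5). Dividing the second by $jn$ gives (6). The third becomes

$$(j^2-s)(W-\nu)-a^2W/\alpha-2fj^2P-fcj^2S=\Omega-2cfj|m|^2/J,$$

and subtracting $j^2$ times (6) gives (7).

Finally, add $jfn$ times (5) to $jc(n+1)$ times (6). This removes $S$ and leaves $cj^2P$, for which we substitute (7):

$$jJ(W-\nu)-\big(fnj+c(n+1)a+csf\big)W/\alpha+c(s\nu-\Omega)=0 .$$

By (1), the bracket equals $J(fk+c\alpha)$. This gives (8). ∎

**Lemma 2.** *A stationary state exists.*

*Proof.* Consider the continuous map on states given by

$$m'=m-c(n+1)m+\gamma\mathbb E[(y-u)\xi],\qquad Q'=\bar{\mathbb E}[\Delta\Delta^T].$$

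Its fixed points are the stationary states. For a labeled object, the coefficient of $w$ in $\Delta_\zeta$ is $(a+sn)/(\alpha j)\ge\min(1,n)/\alpha$. Since $\varepsilon$ is orthogonal to $\xi$ and $G$,

$$Q'_{22}\ge q_0:=\nu\min(1,n)^2/\alpha .$$

The map thus preserves the closed convex set of states with $Q_{22}\ge q_0$.

Suppose it has no fixed point. Compose it with the radial retraction onto a large ball around $(0,q_0I)$ and apply Brouwer's theorem. This gives an unbounded sequence of states satisfying

$$m=\lambda m',\qquad Q=\lambda Q'+(1-\lambda)q_0I,\qquad 0<\lambda<1 .$$

Because $\xi$ gives no mass to hyperplanes through the origin, $f\to0$ whenever $|(n-1)m|+Q_{22}\to\infty$.

The equation for $m$ gives $c|m|\le2$. If $n=1$, then $\gamma<1$ and $c\ge1-\gamma$. If $n\ne1$, then $|m|\to\infty$ would force $c\to1$. In both cases $m$ is bounded.

We may therefore pass to a subsequence along which $\|Q\|\to\infty$, while $Q/\|Q\|$, $f$ and $\lambda$ converge. Let $G$ now have the limiting normalized covariance, which is nonzero. Either $f=0$ or $G_2=0$, so $fG_2=0$. The terms in $\xi$, $y$ and $u$ vanish after normalization. The $(1,1)$ entry of the equation for $MQM^T$ gives

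$$J^2\mathbb EG_1^2\le(a^2/\alpha+\gamma)\mathbb EG_1^2\le J\,\mathbb EG_1^2 .$$

Since $J>1$, we get $G_1=0$. Hence $G_2\ne0$ and $f=0$. The $(2,2)$ entry now gives $(n+1)^2\mathbb EG_2^2\le(n+1)\mathbb EG_2^2$, a contradiction. ∎

Fix a stationary state. Write $\mathbf X_e=[\Xi,\ \sqrt d\,A]$, where $A$ has independent $\mathcal N(0,1/d)$ entries. For $h\in\mathbb R^{(L+U)\times2}$, define $\Delta(h)$ row by row, using the object's own $(\xi_i,y_i)$ and putting $h_i$ in place of $G$. Let $v^0\in\mathbb R^{d\times2}$ have independent $\mathcal N(0,Q)$ rows, independent of the data. Set $h^0=Av^0$ and iterate

$$v^{t+1}=v^t-A^T\Delta(h^t),\qquad h^{t+1}=Av^{t+1}+\Delta(h^t). \tag{9}$$

We use the following special case of the state evolution theorem.

**State evolution** [14, 15]. *Suppose the row functions $\Delta$ are uniformly Lipschitz and depend on side information that is independent of $A$, i.i.d. within each of the two groups, and has all moments. Suppose $\bar{\mathbb E}\nabla\Delta=I$ and $\bar{\mathbb E}\Delta\Delta^T=Q$ at $G\sim\mathcal N(0,Q)$. Let $G^0,G^1,\dots$ be jointly Gaussian and independent of the side information, each with law $\mathcal N(0,Q)$, with*

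$$\operatorname{Cov}(G^0,G^{t+1})=0,\qquad \operatorname{Cov}(G^{t+1},G^{t'+1})=\bar{\mathbb E}[\Delta(G^t)\Delta(G^{t'})^T].$$

*For fixed times, $(v^t)^Tv^{t'}/d\to\operatorname{Cov}(G^t,G^{t'})$ in probability. Within each group, averages of products of two Lipschitz functions of the side information and $(h_i^0,\dots,h_i^t)$ converge in probability to the corresponding expectations for $(G^0,\dots,G^t)$.*

The two conditions on $\Delta$ hold by the definition of $M$ and by (2).

**Lemma 3.** $\liminf_{t\to\infty}\mathbb E|G^{t+1}-G^t|^2=0$.

*Proof.* Let $\Gamma_t=\operatorname{Cov}(G^{t+1}-G^t)\preceq4Q$, and use a dot for the change in a variable between times $t$ and $t+1$. State evolution gives $M\Gamma_{t+1}M^T=\bar{\mathbb E}[\dot F\dot F^T]$. Since all $G^t$ have the same law, integration by parts gives $\gamma\mathbb E[\dot\delta\dot G]=s\mathbb E[\dot G_2\dot G]$.

Average these relations over $t<T$. Up to $O(1/T)$, we obtain the relations used in Lemma 1, with $m=0$, $\nu=0$ and all variables replaced by their changes. That computation is linear in the second moments. Hence (7) and (8) hold up to $O(1/T)$ for the averages of

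$$W_t=\mathbb E\dot G_1^2,\qquad P_t=\mathbb E[\dot G_1\dot\eta],\qquad \Omega_t=-\gamma\mathbb E[\dot\delta\dot u].$$

Both $\delta$ and $u$ are nondecreasing in $\zeta$, so $\Omega_t\le0$. By (8), the average of $W_t$ tends to zero. By Cauchy–Schwarz so does that of $P_t$, and by (7) so does that of $\Omega_t$.

Choose a subsequence along which $W_t\to0$, $\Omega_t\to0$, and the correlation of $G_2^t$ and $G_2^{t+1}$ converges. If its limit were below one, the limiting pair would satisfy $\zeta^{t+1}>b>\zeta^t$ with positive probability. On that event $\dot\delta\dot u>0$, contradicting $\Omega_t\to0$. So both entries of $\dot G$ tend to zero. ∎

*Proof of Theorem 1.* With probability tending to one, all singular values of $\mathbf X$ and $\mathbf X_e$ lie between two positive multiples of $\sqrt d$. For the lower bound, project away the $r$ informative columns of $\mathbf X$. What remains is an $(L-r)\times d$ Gaussian matrix, so $\sqrt d\,|\beta_z|\le C|\mathbf X\beta|$. The triangle inequality then bounds $\beta_\xi$.

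Fix $t$ and let $\epsilon=\mathbb E|G^{t+1}-G^t|^2$. Evaluate $\eta,\hat y,u,\delta,F$ at the rows of $h^t$ and regard them as vectors. Write $p\approx p'$ if $|p-p'|^2\le(C\epsilon+o_P(1))d$, where $C$ does not depend on $t$.

*Step 1: two projections.* The first equation in (9) gives $\|A^T\Delta(h^t)\|_F^2=(\epsilon+o_P(1))d$. The first equation in (2) gives $\Xi^TF=o_P(d)$. Therefore

$$\Pi F_1\approx0,\qquad \Pi F_2\approx0 .$$

The second equation in (9) gives $h^t-\Delta(h^t)\approx Av^{t+1}$. For $V=\eta$ and $V=\hat y$, the vector $V-\Delta_V$ is thus close to the column space, and

$$\Pi V\approx V-\Delta_V. \tag{10}$$

The coefficient of $\xi$ in $\hat y$ is $\theta-cm$. Consequently $\Pi\hat y\approx\mathbf X_e\beta^\circ$, where $\beta^\circ_\xi=\theta-cm$ and $\beta^\circ_z$ is a linear combination of the columns of $v^{t+1}/\sqrt d$. By state evolution, $|\beta^\circ_z|^2$ converges to the variance of the Gaussian part of $\hat y$.

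*Step 2: the fit to the imputed labels.* Let $\mathbf u$ consist of the values of $u$ on the unlabeled objects, and put $\mathbf y_e=(\mathbf y,\mathbf u)$. On both kinds of object,

$$\hat y-\mathbf y_e=F_1+(f/n)F_2 .$$

Together with (3) and (10), this gives

$$\mathbf X_e\beta(\mathbf u)=\Pi\mathbf y_e\approx\mathbf X_e\beta^\circ,\qquad \Pi\mathbf y_e-\mathbf y_e\approx(k/j)F_1. \tag{11}$$

*Step 3: optimality.* Let $E_L$ set the unlabeled coordinates of a vector to zero. ICLS minimizes the convex function

$$\Psi(\mathbf u)=\tfrac12|E_L(\Pi\mathbf y_e-\mathbf y_e)|^2$$

over the cube. Its gradient is the unlabeled part of $\Pi E_L(\Pi\mathbf y_e-\mathbf y_e)$. By definition, $E_LF_1=(a/n)(F_2-c\eta)$. Hence

$$\Pi E_L(\Pi\mathbf y_e-\mathbf y_e)\approx-\frac{kac}{jn}(\eta-\Delta_\eta). \tag{12}$$

On unlabeled objects, (3) gives $\eta-\Delta_\eta=n\delta/(jJ)$. Thus

$$\nabla\Psi(\mathbf u)\approx-\frac{kac}{j^2J}\,\delta .$$

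Let $\mathbf u^*$ be optimal. Either $c=0$, or $b=1$ and $\delta_i(u_i-u_i^*)\ge0$ for every $i$. In both cases,

$$\tfrac12|\mathbf X(\beta(\mathbf u)-\hat\beta_{semi})|^2\le\Psi(\mathbf u)-\Psi(\mathbf u^*)\le\nabla\Psi(\mathbf u)^T(\mathbf u-\mathbf u^*)\le(C\sqrt\epsilon+o_P(1))d .$$

The first inequality is the Pythagorean inequality for projection onto a convex set.

By Lemma 3, $\epsilon$ can be made arbitrarily small. With (11), this proves that $\beta_\xi$ and $|\beta_z|$ have the same limits for $\hat\beta_{semi}$ as for $\beta^\circ$. The limit of the risk follows.

The Gaussian part of $\hat y$ has variance $\bar{\mathbb E}\Delta_{\hat y}^2\ge\nu(ca/j+f)^2/\alpha>0$, so the classification error converges too. If $c=0$, then (12) says that $\beta(\mathbf u)$ approximately solves the supervised normal equations. This gives the last claim. ∎

### 5.2 Robustness

**Theorem 2.** *In the model of Section 4.2, suppose one of the following holds.*

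*(a) The two classes are Gaussian with a common covariance, with any fixed priors and Mahalanobis distance, and an intercept is used.*

*(b) The features are Gaussian with an intercept, so $\xi=(1,g)$ with $g$ standard normal, and $\mathbb Ey=0$. The law of $y$ given $g$ is otherwise arbitrary.*

*(c) The best linear predictor satisfies $|\ell|\le1$ almost surely.*

*Then for every $\alpha>1$, $\gamma>0$ and stationary state,*

$$R_{semi}\le\Big(1-\frac{cs}{\alpha k}\Big)R_{sup}.$$

*Thus ICLS either has strictly lower limiting risk or coincides with the supervised classifier in the limit. The improvement is strict for all $\gamma\le1$.*

*Proof.* Let $D=R_{sup}-W$. Equation (8) and the identity $ak-j(\alpha-1)=cs$ give

$$D=\frac{\alpha c}{akJ}\Big(\frac{sJ\nu}{\alpha-1}+s\nu-\Omega\Big). \tag{13}$$

We have $R_{semi}=W+2(fc/n)P+(fc/n)^2S$. Eliminating $P$ by (5),

$$R_{sup}-R_{semi}=\Big(1-\frac{f(\alpha-1)}{\alpha n}\Big)D+\frac{fc^2J}{n^2}S. \tag{14}$$

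The last term is nonnegative, and the coefficient of $D$ is at least $a/\alpha$. The case $c=0$ is immediate, and $\gamma\le1$ implies $c>0$. It therefore suffices to show that

$$\Omega\le s\nu\quad\text{when }c>0 .$$

In this case $b=1$, so $\Omega=\gamma\mathbb E[\delta\ell-|\delta|]$. Under (c), this is nonpositive. For the other cases, write $\zeta=\mu^T\xi+G_2$.

*Case (a).* Here $\xi=(1,\xi_2)$. Let the priors be $p$ and $q$, and let $\Lambda\ge0$ be the difference between the class means of $\xi_2$. Its within-class variance is $v=1-pq\Lambda^2$. Moreover $\theta=(p-q,\,2pq\Lambda)$ and $\nu=4pqv$.

First, $\mu_2\ge0$. Otherwise monotonicity would give $\mathbb E[u\xi_2]<0$ and $\mathbb E[\delta\xi_2]\le0$. Equation (2) would then give $m_2>0$, while (4) would give $m_2\le0$.

Let $B=\mu_2\Lambda$ and $K$ be the differences between the class means of $\zeta$ and of $\delta$. The two class distributions of $\zeta$ differ by the shift $B\ge0$, and $|u|\le1$. Hence

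$$K\ge\max(0,B-2)\ge(B-2)s/\gamma .$$

Integration by parts within each class gives $\mathbb E[\delta\xi_2]=pq\Lambda K+v\mu_2s/\gamma$. Also $\mathbb E[\delta(y-\mathbb Ey)]=2pqK$. Combining these,

$$\mathbb E[\delta\varepsilon]=\frac\nu2\Big(K-\frac{Bs}{\gamma}\Big)\ge-\frac{s\nu}{\gamma}.$$

Since $|\delta|\ge\delta y$, we conclude that $\Omega\le-\gamma\mathbb E[\delta\varepsilon]\le s\nu$.

*Case (b).* The variable $\zeta$ is Gaussian, so $\mathbb Eu$ and $\mathbb E\delta$ have the same sign. The intercept coordinates of (2) and (4) then force $m_1=0$. Thus $\zeta\sim\mathcal N(0,\sigma^2)$ for some $\sigma\ge|\mu|$.

From $|\theta|^2=\mathbb E[y\ell]\le\mathbb E|\ell|$ we get $|\theta|\le\sqrt{2/\pi}$. Let $H$ be the hazard rate of the standard normal distribution. It is convex [16], so $H(x)\ge\sqrt{2/\pi}+2x/\pi$. Therefore

$$\Omega=s\big(\theta^T\mu-\sigma H(1/\sigma)+1\big)\le s(1-2/\pi)\le s\nu .\qquad∎$$

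## 6. Behaviour of the Learning Curves

### 6.1 Peaking

We now allow $L<d$. The ICLS objective can then have many minimizers, so an explanation of peaking should cover the different ways of choosing among them.

Call a linear classifier *invariant* if, when $\mathbf X_e$ has full column rank, its fitted values $\mathbf X_e\hat\beta$ depend only on $\Pi$, $\mathbf y$ and independent randomness. The objective $\Psi$ depends only on $\Pi$ and $\mathbf y$. ICLS is therefore invariant with any solver that sees only this quadratic program, such as a gradient method with a fixed starting point. The updated second moment classifier of [1] is invariant as well. So is the oracle, for which all objects count as labeled.

**Theorem 3.** *Let the features be a constant and a nondegenerate $d$-dimensional Gaussian vector. Let $y=\operatorname{sign}(g)$, where $g$ is a linear function of the features with mean zero and variance one. Let $d\to\infty$ and $L/d\to\alpha\in[0,\infty)$, with any $N=L+U>d$. Every invariant classifier has error at least*

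$$\frac12-\frac1\pi\arctan\sqrt{\Big(1-\frac dN\Big)(4^\alpha-1)}-o_P(1).$$

*In contrast, suppose the Gaussian vector has mean zero and covariance $\operatorname{diag}(d,1,\dots,1)$, and $g$ is its standardized first coordinate. If $L\to\infty$ and $L/d\to0$, the supervised pseudo-inverse classifier has error $o_P(1)$.*

*Proof.* By invariance we may take the design to be $[\mathbf 1,\mathbf g,Z]$, with independent standard normal entries in $\mathbf g$ and $Z$. Project onto $\mathbf 1^\perp$ and mark projected objects with a tilde. Let $\mathcal V$ be the $d$-dimensional span of $\tilde{\mathbf g}$ and $\tilde Z$. It determines $\Pi$.

The centered fitted vector is $\mathbf p=\tilde{\mathbf g}\beta_g+\tilde Z\beta_z$. If it is zero, the classifier is constant and has error $1/2$. Otherwise, let $\varphi$ be its angle with $\tilde{\mathbf g}$.

Given $\mathcal V$, the direction of $\tilde{\mathbf g}$ is uniform in $\mathcal V$. Its squared sine with a fixed vector has law $\operatorname{Beta}((d-1)/2,1/2)$, and so is below $x$ with probability at most $x^{(d-1)/2}$. Given $\mathcal V$ and the learner's randomness, $\mathbf p$ has at most $2^L$ possible values. A union bound gives

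$$\cot^2\varphi\le4^\alpha-1+o_P(1).$$

Now condition on $\mathbf g$ and write $\tilde Z=\tilde{\mathbf g}z_0^T/|\tilde{\mathbf g}|+Z_1$. Here $z_0$ is standard normal, and $Z_1$ is an independent $(N-2)\times(d-1)$ Gaussian matrix in the complement of $\tilde{\mathbf g}$. The vector $\mathbf p$ depends on these only through the column space of $Z_1$.

In an orthonormal basis of that space, $Z_1$ is a square matrix $B$, with $BB^T$ Wishart on $N-2$ degrees of freedom and independent of the space. The inverse Wishart law gives $|\beta_z|=|\mathbf p|\sin\varphi/\chi_{N-d}$. Since $|\mathbf p|\cos\varphi=|\tilde{\mathbf g}|\beta_g+z_0^T\beta_z$,

$$\frac{\beta_g}{|\beta_z|}=\frac{\chi_{N-d}\cot\varphi-z_0^T\beta_z/|\beta_z|}{|\tilde{\mathbf g}|}=\sqrt{1-\frac dN}\,\cot\varphi+o_P(1).$$

Here we used that $z_0^T\beta_z/|\beta_z|$ is standard normal. With any intercept, the error is at least $\frac12-\frac1\pi\arctan(|\beta_g|/|\beta_z|)$. This proves the first claim.

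For the second, restrict $\mathbf g$ and $Z$ to the labeled objects. The Gram matrix satisfies $\mathbf X\mathbf X^T/d=\mathbf g\mathbf g^T+C$, where $\|C-I\|=o_P(1)$. The fitted coefficient of $g$ is

$$\frac{\mathbf g^TC^{-1}\mathbf y}{1+\mathbf g^TC^{-1}\mathbf g}\to\sqrt{2/\pi}.$$

Since $|(\mathbf X\mathbf X^T)^{-1}\mathbf y|=O_P(\sqrt L/d)$, the remaining coefficients have norm $O_P(\sqrt{L/d})$. The error tends to zero. ∎

In this setting, all invariant learners fall to chance level as $N/d\to1$, which accounts for the common location of the peaks seen in [1]. The oracle recovers because its number of labels grows with $N$. If $L=o(d)$, ICLS stays at chance level for every $N>d$, even on problems that the supervised classifier solves. The pseudo-inverse favours directions of large variance, and an invariant learner cannot do so.

### 6.2 Comparison of Learning Curves

We return to the model of Section 4.2. For $\gamma>1$, let $x_\gamma$ be the $1/\gamma$ quantile of the absolute value of a standard normal variable, and put

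$$\sigma_*^2(\gamma)=\frac1\gamma\Big(\frac{H(x_\gamma)}{x_\gamma}-1\Big).$$

For $\gamma\le1$, put $\sigma_*=0$. Let $\sigma_{sup}^2=|\theta|^2+\nu/(\alpha-1)$, the limit of $|\hat\beta_{sup}|^2$.

**Theorem 4.** *In case (b) of Theorem 2, $R_{semi}<R_{sup}$ if and only if $\sigma_{sup}>\sigma_*(\gamma)$. In particular, if $\sigma_{sup}^2<2/\pi$, ICLS is strictly better than the supervised classifier for $\gamma\le1$, and loses this entire gain for all sufficiently large $\gamma$.*

*Proof.* By Theorems 1 and 2, equality of the risks holds exactly when some stationary state has $c=0$. This requires $\gamma>1$. For $c=0$, equations (5)–(7) reduce to

$$W=R_{sup},\qquad P=\frac{s\nu}{(\alpha-1)j},\qquad \Omega=-\frac{s\gamma\nu}{\alpha-1}. \tag{15}$$

The first equation of (2) says that $\zeta=\gamma\ell+G_2$. Writing $\sigma^2=\mathbb E\zeta^2$, we have $b=x_\gamma\sigma$ and $\mathbb E[\delta u]=sb^2\sigma_*^2$. Hence $\Omega=s\gamma(|\theta|^2-b^2\sigma_*^2)$. The last equation of (15) becomes $b\sigma_*=\sigma_{sup}$, which requires $\sigma_{sup}\le\sigma_*$.

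Conversely, suppose this inequality holds. Set $b=\sigma_{sup}/\sigma_*$, $\sigma=b/x_\gamma$ and

$$m=\frac{\gamma-1}{n-1}\theta,\qquad Q_{11}=\frac{\nu}{\alpha-1},\qquad Q_{12}=\gamma Q_{11},\qquad Q_{22}=\sigma^2-\gamma^2|\theta|^2 .$$

These values satisfy (15) and the first equation of (2), so it remains to check that $Q\succeq0$. For $\zeta\sim\mathcal N(0,\sigma^2)$, we have $\mathbb E[u\zeta]=\sigma^2/\gamma$ and $\mathbb Eu^2=\sigma^2/\gamma-(\gamma-1)\sigma_{sup}^2$. Cauchy–Schwarz gives $\sigma^2\ge\gamma^2\sigma_{sup}^2$, which is the required inequality.

The last claim follows because $\sigma_*^2(\gamma)\to2/\pi$ as $\gamma\to\infty$. ∎

The next result shows the limits of Theorem 2. Let $\zeta_0$ be $\ell$ plus independent $\mathcal N(0,\nu/(\alpha-1))$ noise, the limiting supervised output. Put

$$p_0=\mathbb P(|\zeta_0|>1),\qquad e_0=\mathbb E(|\zeta_0|-1)_+^2 .$$

**Theorem 5.** *In the model of Section 4.2, for fixed $\alpha>1$ and $\gamma\to0$,*

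$$R_{semi}-R_{sup}=\frac{\gamma}{\alpha(\alpha-1)}\big(e_0-2p_0R_{sup}\big)+o(\gamma).$$

*Consequently, for $\alpha$ large enough and then $\gamma$ small enough:*

*(i) there is a problem with bounded $\xi$ for which $R_{semi}>R_{sup}$;*

*(ii) for $\xi=(1,g)$ with scalar standard normal $g$ and $y=\operatorname{sign}(g)$, ICLS has lower limiting squared loss but higher limiting error than the supervised classifier.*

*Proof.* For $\gamma\le1/2$ we have $b=1$, $c\ge1/2$, $m=O(\gamma)$ and $|\Omega|\le2\gamma\|\zeta\|_2$. By (13), (7) and (5), the quantities $D$, $P$ and $S$ are all $O(\gamma(1+\|\zeta\|_2))$. Since $\zeta=y+w+j\eta$, it follows that $\|\zeta\|_2$ is bounded.

Thus $D,P,S=O(\gamma)$ and $Q_{22}\to\nu/(\alpha-1)$. It follows that $s/\gamma\to p_0$. Integration by parts gives $\Omega/\gamma\to e_0-p_0\nu/(\alpha-1)$. Substituting in (13) and (14) proves the expansion.

For (i), take balanced classes, an intercept, and the informative feature $yV$. Let $V$ be independent of $y$, equal to $1$ with probability $0.99$ and to $4$ otherwise. Then $|\ell|=(1.03/1.15)V$ and $\nu<0.08$. As $\alpha\to\infty$, the limit of $e_0$ exceeds $0.06$, while that of $2p_0R_{sup}$ is below $0.002$. Adding a sufficiently small uniform perturbation to $V$ preserves these inequalities and meets the assumptions of Section 4.2.

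For (ii), the loss is lower by Theorem 2. The limiting intercept is zero, so the error is an increasing function of $|\beta_z|^2/\beta_g^2$. By Theorem 1 and (2), the limits satisfy

$$\beta_g=\sqrt{2/\pi}\,(1-\gamma p_0/\alpha)+o(\gamma),\qquad |\beta_z|^2=R_{semi}-\nu+O(\gamma^2).$$

The derivative of $\log(|\beta_z|^2/\beta_g^2)$ at $\gamma=0$ is therefore

$$\frac1{\alpha\nu}\Big(e_0-\frac{2\nu p_0}{\alpha-1}\Big).$$

This is positive for large $\alpha$, because $e_0\to\mathbb E(|\ell|-1)_+^2>0$. ∎

### 6.3 A Benchmark

The g241c dataset [17] consists of two balanced Gaussian classes at Mahalanobis distance $2.5$. The cross-validation experiment of [1] corresponds to $\alpha\approx1.02$ and $\gamma\approx4.6$. A rough numerical solution of (2) gives $f\approx0.66$ and the errors below. This comparison is an illustration and is not used in any proof.

| | Supervised | ICLS | Oracle |
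|---|---|---|---|
| Limiting error | 0.45 | 0.28 | 0.14 |
| Reported in [1] | 0.45 | 0.29 | 0.14 |

## 7. Discussion

### Robustness

Identities (13) and (14) hold throughout the model. The assumptions of Theorem 2 enter only through the bound on $\Omega$. Theorem 5 shows what can go wrong when unlabeled data are scarce. Each object whose output exceeds the range of the labels helps to shrink the estimation noise, but clipping that output introduces new noise. ICLS loses when the overshoots are rare and large.

### More Unlabeled Data

Theorem 4 shows that some of the gain comes from the finiteness of the unlabeled sample. With $U\le d$, there are too few labels to adjust, so the constraint forces a useful shrinkage. A much larger sample can make the supervised solution feasible again.

### Assumptions

Our results are limits in probability and do not give an inequality between expected risks at a fixed sample size. The exact curve requires $\alpha>1$ and Gaussian noise directions. For $\alpha\le1$ we have only the lower bound of Theorem 3. Theorem 1 gives the limiting error rate for two Gaussian classes, but we have not determined whether it is always at most the supervised error in that model.

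## 8. Conclusion

We derived the limiting learning curve of ICLS for problems with a fixed number of informative directions, many Gaussian noise directions, and more labels than features. For two Gaussian classes with a common covariance, the limiting squared loss is never above the supervised loss, at any ratio of unlabeled objects to features. The same equations identify problems where robustness or monotonicity fails. For Gaussian features labeled by a hyperplane through their mean, invariance explains both the peak in the error and the lack of recovery when labels are few.

## References

[1] J. H. Krijthe, M. Loog. Robust semi-supervised least squares classification by implicit constraints. arXiv:1512.08240.

[2] J. H. Krijthe, M. Loog. Projected estimators for robust semi-supervised classification. arXiv:1602.07865.

[3] J. H. Krijthe, M. Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. NeurIPS, 2018.

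[4] J. H. Krijthe, M. Loog. The peaking phenomenon in semi-supervised learning. arXiv:1610.05160.

[5] F. Cozman, I. Cohen. Risks of semi-supervised learning. In [17].

[6] A. Chakrabortty, T. Cai. Efficient and adaptive linear regression in semi-supervised settings. Annals of Statistics, 2018.

[7] S. Raudys, R. P. W. Duin. Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. Pattern Recognition Letters, 1998.

[8] X. Mai, R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. arXiv:1711.03404.

[9] M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

[10] O. Yuval, S. Rosset. Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526.

[11] A. Y. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.

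[12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Transactions on Information Theory, 2012.

[13] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probability Theory and Related Fields, 2016.

[14] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. Information and Inference, 2013.

[15] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. Information and Inference, 2023.

[16] M. R. Sampford. Some inequalities on Mill's ratio and related functions. Annals of Mathematical Statistics, 1953.

[17] O. Chapelle, B. Schölkopf, A. Zien (eds.). Semi-Supervised Learning. MIT Press, 2006.
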